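# The Exact Cost of Fourier Modes on Smooth Data: A Depth Hierarchy for Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Kang bounded the Rademacher complexity of the Fourier neural operator (FNO) by a product of $(p,q)$ group norms, in which every layer pays a power of the number of modes $K$. Smooth inputs, however, carry little energy in high modes. We ask whether an FNO can still use these modes to overfit, and how this depends on its depth. For ReLU networks with $1/p+1/q\ge1$, inputs of Sobolev smoothness $s\ge 3/2$ in dimension $d$, and $m$ samples, we prove that the worst-case complexity is
$$m^{-1/2}\min(K,m)^{\max\{0,\;1/2-1/p-s_D/d\}+o(1)}.$$
For the architecture of Kim and Kang, which has zero-padded CNN layers, $s_D$ equals $s$ at depth one, $3/2$ at depth two, and $1/2+1/p$ at every greater depth. With circular padding the last step does not occur. For example, when $d=3$ and $p=\infty$, the choice of padding changes the rate from $m^{-1/2+o(1)}$ to $m^{-1/6+o(1)}$, however smooth the data are. The lower bound at depth two stores a Reed–Muller codeword in a Fourier layer.

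## 1 Introduction

Neural operators learn maps between function spaces, such as solution operators of PDEs. The FNO (Li et al., 2021) does so with convolutions parameterized by $K$ Fourier coefficients. Kim and Kang (2022) studied its generalization error through group norms of the weights. Their capacity contains a factor $K^{1/p^*}$ in each of the $D$ Fourier layers, where $1/p+1/p^*=1$. It therefore suggests an exponent of $K$ proportional to the depth. Their experiments on smooth random inputs also show a dependence on the cutoff that is more convex at depth two than at depth one.

This raises a question. A single layer gains almost nothing from modes in which its input is tiny. Can a deeper network overfit with such modes, and does each further layer raise the exponent? We compute the exponent at every depth. It can increase twice, for two different reasons, and then it stops.

### 1.1 Overview of FNOs

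An FNO lifts its input to $H$ channels, applies $D$ Fourier layers, and projects the result. Each Fourier layer adds a Fourier multiplier to a local linear map and applies an activation. The local map acts pointwise in the original model. Kim and Kang also allow a zero-padded CNN layer, and we study that architecture.

Two of its components create frequencies that are absent from the input. ReLU creates kinks, whose positions depend on the input. Zero padding creates thin boundary layers, whose positions are fixed. Later multipliers can act on both.

### 1.2 Probably approximately correct (PAC) learning

In PAC learning, the Rademacher complexity controls the largest gap between expected and training loss over a hypothesis class. Width-independent bounds for fully connected networks were obtained by Neyshabur et al. (2015) and Golowich et al. (2018).

For FNOs, the bound of Kim and Kang does not decay with the sample size. Decaying bounds based on metric entropy, which depend on the size of the architecture or on regularity of its kernels, appear in Lara Benitez et al. (2024), Kovachki et al. (2024) and Chandramoorthy et al. (2026). Taniguchi and Sonoda (2026) obtain a cutoff-independent bound for a model whose spectral operator is fixed. The regularity of hidden states also matters for discretization error (Lanthaler et al., 2024).

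The closest result is that of Subedi and Tewari (2024). For one linear layer with bounded multipliers and data of smoothness $s>d/2$, they prove a statistical error $O(m^{-1/2})$ independent of $K$. They suggest that $K$-free bounds may extend to FNOs. We show that such bounds do extend, but that the rate $m^{-1/2}$ in general does not.

### 1.3 Our Contributions

We determine the exponent for every depth, dimension and $p$, under both kinds of padding (Theorem 2). The upper bound holds for all widths and resolutions. It rests on a piecewise Sobolev norm that separates the boundary layers from the interior. The lower bounds use constant targets, so no roughness is hidden in the labels. At depth two, the network decodes a stored codeword from kinks placed by the input. At depth three, it converts boundary layers into a high-frequency wave whose frequency identifies the input.

## 2 Preliminary

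**Notation.** We write $\sigma(x)=\lfloor x\rfloor_+=\max(x,0)$. Throughout, we fix the dimension $d$, the depth $D$, an odd kernel size $c$, a smoothness $s\ge3/2$, and $p,q\in[1,\infty]$. Constants $C$ may depend on these and on auxiliary exponents. They never depend on the resolution, width, number of modes or sample size.

**Discretization of data.** Functions are real-valued on the grid $G_N=\{0,\frac1N,\dots,\frac{N-1}N\}^d\subset\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We use the inner product $\langle f,g\rangle=\operatorname{mean}(fg)$ and its norm $\|f\|$.

**Fourier transform.** For integer vectors $k\in(-N/2,N/2]^d$, let
$$\hat f(k)=\operatorname{mean}\big(fe^{-2\pi ik\cdot x}\big),\qquad \|f\|_{(r)}^2=\sum_k(1+|k|_\infty)^{2r}|\hat f(k)|^2 .$$
The same notation is used on $\mathbb T^d$. A *multiplier* $R$ acts by $\widehat{Rf}(k)=R(k)\hat f(k)$. We require $R(-k)=\overline{R(k)}$, and $R(k)=0$ unless $|k|_\infty\le k_{max}$, where $k_{max}<N/2$. The number of modes is $(2k_{max}+1)^d$.

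**CNN layer.** For $z\in\mathbb Z^d$, let $(S_zf)(x)=f(x+z/N)$. With *zero padding*, this value is $0$ when $x+z/N\notin[0,1)^d$. With *circular padding*, the argument is read modulo one. A *filter* is an operator $W=\sum_{|z|_\infty<c/2}W(z)S_z$ with real coefficients. For filters and multipliers, $\|\cdot\|_p$ is the $\ell^p$ norm of the coefficients.

The *zero-padded case* means zero padding with $c\ge3$. The *periodic case* means circular padding or $c=1$.

**Definition 1 (FNO with CNN layers).** Given $P,Q\in\mathbb R^H$, filters $W_{t,jl}$ and multipliers $R_{t,jl}$, set
$$v_{0,j}=P_ja,\qquad v_{t,j}=\sigma\Big(\sum_{l=1}^H(W_{t,jl}+R_{t,jl})v_{t-1,l}\Big),\qquad h(a)=\sum_{j=1}^HQ_jv_{D,j}.$$

**Definition 2 (Loss).** A pair $(a,u)$ is *admissible* if $\|a\|_{(s)}\le1$ and $\|u\|\le1$. Its loss is $\|h(a)-u\|^2$. We write $\mathcal L_{\mathcal D}(h)$ for the expected loss under a distribution $\mathcal D$ on admissible pairs, and $\mathcal L_S(h)$ for the average loss on a sample $S$ of size $m$.

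## 3 Generalization bounds for FNOs

We first prove the upper bound by tracking the regularity of the hidden states. We then construct networks that attain it.

### 3.1 Mathematical Setup

**Definition 3 (Rademacher complexity).** With independent uniform signs $\epsilon_i$,
$$\mathcal R_S(\mathcal H)=\frac1m\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\epsilon_i\|h(a_i)-u_i\|^2 .$$

**Definition 4 (Weight norms and capacity).** As in Kim and Kang, $\|\cdot\|_{p,q}$ takes the $\ell^p$ norm over coefficients and input channels, and then the $\ell^q$ norm over output channels. Put
$$\gamma_{p,q}(h)=\|P\|_q\|Q\|_p\prod_{t=1}^D\big(\|W_t\|_{p,q}+\|R_t\|_{p,q}\big).$$
This is their CNN capacity with the factors for kernel size and modes removed, since the dependence on the modes is what we want to find.

**Definition 5 (Hypothesis class and worst-case complexity).** For given $N,H,k_{max}$, let $\mathcal H_\gamma$ be the class of FNOs of capacity at most $\gamma$. For integers $m,K\ge1$, define
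$$\mathfrak R(m,K)=\sup\mathcal R_S(\mathcal H_1),\qquad \mathfrak G(m,K)=\sup\ \mathbb E_{S\sim\mathcal D^m}\sup_{h\in\mathcal H_1}\big(\mathcal L_{\mathcal D}(h)-\mathcal L_S(h)\big).$$
The outer suprema run over all $N$ and $H$, all cutoffs with at most $K$ modes, and all admissible samples or distributions. By symmetrization, $\mathfrak G\le2\mathfrak R$.

**Definition 6 (Effective smoothness).** Let $\theta=1/p+s_D/d$, where $s_D$ is given by the following table.

| | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|
| zero-padded case | $s$ | $3/2$ | $1/2+1/p$ |
| periodic case | $s$ | $3/2$ | $3/2$ |

**Definition 7 (Normalized hidden states).** Let $\mathcal T$ consist of all filters and all multipliers with $\ell^p$ norm at most one. For admissible inputs $a_1,\dots,a_m$, define sets of $m$-tuples of functions by
$$\mathcal V_0=\{(\lambda a_i)_{i\le m}:|\lambda|\le1\},\qquad \mathcal V_t=\sigma\big(\operatorname{conv}(\mathcal T\mathcal V_{t-1})\big).$$
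Operators act on each member of a tuple. The Gaussian width of a set $A$ of tuples is $\operatorname{gw}(A)=\mathbb E\sup_{v\in A}\sum_i\langle g_i,v_i\rangle$, where the $g_i$ are independent standard Gaussian vectors for $\langle\cdot,\cdot\rangle$.

### 3.2 Main Results

We use symmetrization and three other standard facts (Ledoux and Talagrand, 1991).

- Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages.
- A Lipschitz map between Euclidean spaces multiplies Gaussian width by at most its Lipschitz constant (Sudakov–Fernique).
- If the $\phi_k$ are 1-Lipschitz, then $\mathbb E\sup_z\sum_k\epsilon_k\phi_k(z_k)\le\mathbb E\sup_z\sum_k\epsilon_kz_k$ (contraction).

We also use a theorem of Bourdaud and Meyer (1991) and Oswald (1992): for $1\le r<3/2$ and real $F$, one has $\||F|\|_{H^r(\mathbb R)}\le C\|F\|_{H^r(\mathbb R)}$. A nonnegative smooth partition of unity transfers it to the circle. The first lemma transfers it to grids.

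**Lemma 1 (ReLU on a grid).** *If $0<r<3/2$, then $\|\sigma(f)\|_{(r)}\le C\|f\|_{(r)}$.*

*Proof.* The weight $(1+|k|_\infty)^{2r}$ is comparable to $\sum_j(1+|k_j|)^{2r}$. By Parseval's identity, it suffices to treat each axis-parallel line. So let $d=1$.

Suppose $r<1$. Splitting the sum at $j=N/(2|k|)$ shows that $N^{2r}\sum_{j=1}^Nj^{-1-2r}\sin^2(\pi kj/N)\asymp|k|^{2r}$ for $k\ne0$. Hence, with circular shifts,
$$\|f\|_{(r)}^2\asymp\|f\|^2+N^{2r}\sum_{j=1}^Nj^{-1-2r}\|f(\cdot+j/N)-f\|^2 .$$
ReLU increases none of these terms.

Suppose $r\ge1$. Let $F$ be the real trigonometric interpolant of $f$, with the coefficient at $N/2$ split evenly if $N$ is even. Then $g=\sigma(F)$ satisfies $\|g\|_{(r)}\le C\|f\|_{(r)}$ on the circle. The $k$th grid coefficient of $\sigma(f)$ is $\sum_j\hat g(k+jN)$. Apply Cauchy–Schwarz with $\sum_j(1+|k+jN|)^{-2r}\le C(1+|k|)^{-2r}$, and sum over $k$. ∎

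A *hyperplane* is a set $F=\{x\in G_N:x_j=x^0\}$. Let $\|f\|_F^2$ be the mean of $f^2$ over $F$. For $0<\alpha<1/2$, put
$$\omega(k)=\prod_{j=1}^d(1+|k_j|)^\alpha,\qquad\|f\|_\omega^2=\sum_k\omega(k)^2|\hat f(k)|^2 .$$

**Lemma 2 (Hyperplanes).** *Let $r>0$, $r\neq1/2$, and $p\ge2$. Then:*

1. $\|f\|_F\le CN^{\lfloor1/2-r\rfloor_+}\|f\|_{(r)}$;
2. $\|1_Ff\|_\omega\le C\|f\|_\omega$;
3. $\|R(1_Ff)\|_{(r)}\le CN^{r-1/2-1/p}\|R\|_p\|f\|_F$ *for every multiplier $R$.*

*Proof.* Write $k=(n,k')$, where $n$ is the coordinate normal to $F$. The restriction of $f$ to $F$ has Fourier coefficients $f_F(k')=\sum_n\hat f(n,k')e^{2\pi inx^0}$. Moreover,
$$|\widehat{1_Ff}(n,k')|=N^{-1}|f_F(k')|.\tag{1}$$
By Cauchy–Schwarz,
$$|f_F(k')|^2\le CN^{\lfloor1-2r\rfloor_+}\sum_n(1+|n|)^{2r}|\hat f(n,k')|^2.\tag{2}$$
Summing (2) over $k'$ gives part 1. Part 2 follows from (1), from (2) with $r=\alpha$, and from $\sum_n(1+|n|)^{2\alpha}\le CN^{1+2\alpha}$. For part 3, use (1), bound the Sobolev weight by $CN^{2r}$, and note that $\sum_n|R(n,k')|^2\le N^{1-2/p}\|R\|_p^2$. ∎

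Part 3 explains the value $1/2+1/p$. A multiplier of bounded $\ell^p$ norm turns a boundary layer into a function with that many derivatives.

**Lemma 3 (Regularity of hidden states).** *Let $p\ge2$ and $0<\alpha<\min(s_D/d,1/2)$. Then $\|v_i\|_\omega\le C$ for all $i$ and all $v\in\mathcal V_t$ with $t\le D-1$.*

*Proof.* Choose $r\in[d\alpha,s_D)$ with $r\ne1/2$. Then $\|f\|_\omega\le\|f\|_{(r)}$, which settles $D=1$. In the periodic case, every element of $\mathcal T$ has norm at most $c^d$ on $\|\cdot\|_{(r)}$, so Lemma 1 finishes the proof.

Consider the zero-padded case. For an integer $w\ge0$, divide each axis into its first $w$ and last $w$ points, taken as singletons, and the remaining interval, if it is nonempty. Products of these pieces are called *$w$-cells*. There are at most $(2w+1)^d$ of them. Each lies in a hyperplane, except possibly the central cell, which is the product of the intervals. Define the norm
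$$\|f\|_{(r,w)}=\max_{w\text{-cells }I}\ \min\{\|f_I\|_{(r)}:f_I=f\text{ on }I\}.$$
It is nonincreasing in $w$ and equals $\|f\|_{(r)}$ at $w=0$. Below, $f_I$ denotes a minimizer, and $w\le cD$. We establish four properties.

(a) $\|\sigma(f)\|_{(r,w)}\le C\|f\|_{(r,w)}$. This is Lemma 1 applied to each $f_I$.

(b) $\|Wf\|_{(r,w+c)}\le C\|f\|_{(r,w)}$ for filters $W\in\mathcal T$. Indeed, a $(w+c)$-cell shifted by $z/N$, with $|z|_\infty<c/2$, lies either outside the grid or inside one $w$-cell $I$. On the original cell, $S_zf$ therefore agrees with zero or with a circular shift of $f_I$.

(c) If $r\le1/2+1/p$, then $\|Rf\|_{(r)}\le C\|f\|_{(r,w)}$ for multipliers $R\in\mathcal T$. To see this, let $f_0$ be the minimizer for the central cell, or zero if that cell is absent. Then
$$f=f_0+\sum_{I\text{ not central}}1_I(f_I-f_0).$$
We have $\|Rf_0\|_{(r)}\le\|f_0\|_{(r)}$. Every other term is supported in a hyperplane $F$, and its norm there is at most $\|f_I-f_0\|_F$. By parts 1 and 3 of Lemma 2, its image under $R$ has Sobolev norm at most $CN^{\max(r,1/2)-1/2-1/p}\|f\|_{(r,w)}$. The exponent is nonpositive.

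(d) $\|f\|_\omega\le C\|f\|_{(r,w)}$. Write $f=\sum_I1_If_I$. Each $1_I$ is a product of $d$ factors of the form $1_F$ or $1-\sum_F1_F$, with at most $2w$ terms in the sum. Apply part 2 of Lemma 2.

If $D=2$, the first multiplier acts on the input itself, and does not increase its Sobolev norm. Thus (a) and (b) bound $\mathcal V_1$ in $\|\cdot\|_{(r,c)}$. If $D\ge3$, then (c) applies as well, and induction bounds $\mathcal V_t$ in $\|\cdot\|_{(r,tc)}$. In both cases (d) gives the claim. ∎

The next lemma shows that the cost of a multiplier layer is additive. Additive chain rules for Gaussian width go back to Maurer (2014). The proof here uses symmetrization and contraction in the manner of Giné and Zinn (1984).

**Lemma 4 (One multiplier layer).** *Let $A$ be a set of $m$-tuples with $\|v_i\|_\omega\le\Omega$ for all $v\in A$ and all $i$. Let $\mathcal M$ be the set of multipliers with $\|R\|_\infty\le1$ and $\sum_k|R(k)|^2/\omega(k)^2\le\kappa^2$. Then*
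$$\operatorname{gw}(\mathcal MA)\le4\operatorname{gw}(A)+2\kappa\Omega\sqrt m.$$

*Proof.* Let $U$ be the multiplier $i\operatorname{sgn}(k)$, where $\operatorname{sgn}(k)$ is the sign of the first nonzero coordinate and $\operatorname{sgn}(0)=0$. Every $R\in\mathcal M$ is $R_1+UR_2$ with real, even $R_1,R_2\in\mathcal M$. Since $U$ is a contraction, it suffices to prove half the stated bound for real, even multipliers.

These are diagonal in the real orthonormal basis $\mathrm{cas}_k=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$. Thus
$$\sum_i\langle g_i,Rv_i\rangle=\sum_kR(k)Z_k(v),\qquad Z_k(v)=\sum_i\langle g_i,\mathrm{cas}_k\rangle\langle v_i,\mathrm{cas}_k\rangle .$$
The processes $Z_k$ are independent and symmetric. Since $\omega$ is even, $\sum_k\omega(k)^2\,\mathbb EZ_k(v)^2\le m\Omega^2$.

For $\lambda>0$, put $\phi_k(z)=\max_{|x|\le1}(xz-\lambda x^2/\omega(k)^2)$. This function is 1-Lipschitz and at most $\omega(k)^2z^2/(4\lambda)$. Therefore
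$$\begin{aligned}
\mathbb E\sup_{R,v}\sum_kR(k)Z_k(v)&\le\lambda\kappa^2+\mathbb E\sup_v\sum_k\phi_k(Z_k(v))\\
&\le\lambda\kappa^2+\frac{m\Omega^2}{4\lambda}+2\,\mathbb E\sup_v\sum_k\epsilon_k\phi_k(Z_k(v))\\
&\le\lambda\kappa^2+\frac{m\Omega^2}{4\lambda}+2\operatorname{gw}(A).
\end{aligned}$$
The second line is symmetrization and the third is contraction. Optimize over $\lambda$. ∎

**Theorem 1 (Upper bound).** *Let $q\le p^*$ and $\varepsilon>0$. For every resolution, width, cutoff with at most $K$ modes, and admissible sample,*
$$\mathcal R_S(\mathcal H_\gamma)\le C\gamma(1+\gamma)\,\frac{\min(K,m)^{\lfloor1/2-\theta\rfloor_++\varepsilon}}{\sqrt m}.$$
*If $p<\infty$ and $\theta>1/2$, the bound holds with $\varepsilon=0$.*

*Proof.* **Step 1: removing the width.** We follow the rescaling argument of Neyshabur et al. (2015). By homogeneity, assume that $\|Q\|_p\le\gamma$ and that every other factor of the capacity is at most one. We claim that, on the sample, channel $j$ of layer $t$ lies in $\rho_{t,j}\mathcal V_t$, with $\|\rho_t\|_q\le1$. Take $\rho_{0,j}=|P_j|$ and
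$$\rho_{t,j}=\sum_l\big(\|W_{t,jl}\|_p+\|R_{t,jl}\|_p\big)\rho_{t-1,l}.$$
Membership follows from Definition 7. Hölder's inequality gives $\|\rho_t\|_q\le\|\rho_{t-1}\|_{p^*}\le\|\rho_{t-1}\|_q$. Hence the output tuple lies in $\gamma\operatorname{conv}(\pm\mathcal V_D)$.

If $p<2$, we now enlarge $\mathcal T$ by replacing $p$ with $2$. The bound to be proved is unchanged, because $\theta>1/2$ for both values.

**Step 2: pruning the multipliers.** Choose $0<\alpha'<\alpha<\min(s_D/d,1/2)$ and put $\vartheta=1/p+\alpha'$. Since $\sum_k\omega(k)^{-1/\alpha'}\le C$, Hölder's inequality gives $\sum_k(|R(k)|/\omega(k))^{1/\vartheta}\le C$ for $R\in\mathcal T$. So the $j$th largest ratio $|R(k)|/\omega(k)$ is at most $C_1j^{-\vartheta}$. Set
$$\Sigma=\Big(\sum_{j\le\min(K,m)}j^{-2\vartheta}\Big)^{1/2},\qquad \Delta=C_1m^{-\vartheta}\,1_{K>m}\le\frac{C_1\Sigma}{\sqrt m}.$$
Delete the coefficients whose ratio is at most $\Delta$. At most $\min(K,m)$ survive, so the pruned multiplier satisfies the hypothesis of Lemma 4 with $\kappa=C_1\Sigma$.

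Let $\mathcal V_t'\subset\mathcal V_t$ be the sets built from filters and pruned multipliers. By Lemma 3, pruning changes each $Rv_i$ by at most $C\Delta$ in $\|\cdot\|$. Induction shows that each $v\in\mathcal V_D$ has some $v'\in\mathcal V'_D$ with $\max_i\|v_i-v'_i\|\le C\Delta$.

**Step 3: peeling the layers.** Convex hulls and ReLU do not increase Gaussian width. All our sets contain zero, so the width of a union is at most the sum of the widths. Each $S_z$ is a contraction, so the filters contribute at most $2c^d\operatorname{gw}(\mathcal V'_{t-1})$. By Lemmas 3 and 4,
$$\operatorname{gw}(\mathcal V_t')\le(2c^d+4)\operatorname{gw}(\mathcal V'_{t-1})+C\Sigma\sqrt m .$$
Since $\operatorname{gw}(\mathcal V_0)\le\sqrt m$, we get $\operatorname{gw}(\mathcal V'_D)\le C\Sigma\sqrt m$.

Outputs have norm at most $C\gamma$, so the loss is $C(1+\gamma)$-Lipschitz in the output. First replace each output by its pruned version. Then pass to Gaussian averages and apply Sudakov–Fernique. This gives
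$$\mathcal R_S(\mathcal H_\gamma)\le C\gamma(1+\gamma)\Big(\Delta+\frac{\operatorname{gw}(\mathcal V'_D)}m\Big)\le C\gamma(1+\gamma)\frac{\Sigma}{\sqrt m}.$$
Finally, $\vartheta$ can be taken arbitrarily close to $\min(\theta,1/2+1/p)$. Both claims follow. ∎

We turn to the lower bounds. Admissible inputs $a_1,\dots,a_n$ are *shattered with margin $\mu$* if, for every $E\subset\{1,\dots,n\}$, some $h_E\in\mathcal H_1$ satisfies
$$\operatorname{mean}h_E(a_i)\ge2\mu\quad(i\in E),\qquad\|h_E(a_i)\|\le\mu\quad(i\notin E).$$

**Lemma 5 (Shattering).** *If $n\le m$ inputs are shattered with margin $\mu$ using at most $K$ modes, then $\mathfrak G(m,K)\ge\mu\sqrt{n/(28m)}$.*

*Proof.* Add the input $a_0=0$, give every input the target $u\equiv-1$, and let $\mathcal D$ be uniform on these pairs. The loss at $a_0$ is always one. For $i\ge1$, the loss of $h_E$ is at least $(1+2\mu)^2$ on $E$ and at most $(1+\mu)^2$ off $E$. Both values are at distance at least $\mu$ from their midpoint $x_*$.

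Let $Y_i$ be $1/(n+1)$ minus the empirical frequency of $a_i$. Choosing $E=\{i\ge1:Y_i>0\}$ gives
$$\mathcal L_{\mathcal D}(h_E)-\mathcal L_S(h_E)\ge Y_0+x_*\sum_{i\ge1}Y_i+\mu\sum_{i\ge1}|Y_i|.$$
The right side has expectation $\mu n\,\mathbb E|Y_1|$. The variable $mY_1$ has variance $V=mn/(n+1)^2\ge m/(4n)\ge1/4$. Its fourth moment is at most $3V^2+V\le7V^2$. Hölder's inequality gives $\mathbb E|mY_1|\ge\sqrt{V/7}$, which proves the claim. ∎

Both constructions need to produce a prescribed function only modulo a period. This freedom lets us make its spectrum flat.

**Lemma 6 (Flat representatives).** *Let $2\le M\le L$ be integers, and let $f:\mathbb T^d\to\mathbb R$ be constant on each half-open lattice cube of side $1/M$. There are a function $y\equiv f\pmod1$ and a real trigonometric polynomial $\tilde y$ with frequencies in $[-L,L]^d$ such that*
$$|y|,|\tilde y|\le1,\qquad\max_k|\hat{\tilde y}(k)|\le C\sqrt{M^{-d}\log M},\qquad\|y-\tilde y\|^2\le CM/L .$$
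*The last bound holds on the torus and on every grid with $N\ge L$.*

*Proof.* Let $\{f\}$ be the fractional part of $f$. Independently on each cube, put $y=\{f\}-1$ with probability $\{f\}$, and $y=\{f\}$ otherwise. These values have mean zero. By Hoeffding's inequality and a union bound, some choice has all $M^d$ discrete Fourier coefficients bounded by $C\sqrt{M^{-d}\log M}$. Each Fourier coefficient of the step function $y$ is one of these times a factor of modulus at most one.

Let $\tilde y$ be the convolution of $y$ with the product Fejér kernel of degree $L$. The one-dimensional kernel has mass at most $C/(L\delta)$ outside $[-\delta,\delta]$. Therefore
$$|y(x)-\tilde y(x)|\le C\sum_j\min\Big\{1,\frac1{L\operatorname{dist}(x_j,M^{-1}\mathbb Z)}\Big\}.$$
Square and average. ∎

The next construction uses local decoding of Reed–Muller codes along lines (see Yekhanin, 2012). The related device of prescribing a homogeneous polynomial on a set of common differences appears in Altman (2019) and Briët and Labib (2021). Here the input places bumps along a line, and convolution performs the sum over that line.

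**Lemma 7 (Two layers).** *Let $D\ge2$, with either padding, and let $\varepsilon>0$. For all large $K$ there are $n\in[K^{1-\varepsilon},K]$ inputs that, on every sufficiently fine grid, are shattered with margin at least $K^{-1/p-3/(2d)-\varepsilon}$ using at most $K$ modes.*

*Proof.* We work on the torus until the last step. Fix an integer $b\ge7d+16$ and put $\nu=db$. Let $\ell$ be a prime that is large in terms of $b$, and set
$$B=100\nu\ell,\qquad M=B^b,\qquad L=\ell^7M,\qquad\zeta=\ell^{-7d-7}.$$
In expressions $\ell^{\pm C}$, the exponent $C$ will not depend on $b$.

**Step 1: the code.** Let $n_0=\lfloor(\ell-1)/\nu\rfloor$ and $X=\{1\}\times\{0,\dots,n_0\}^{\nu-1}\subset\mathbb F_\ell^\nu$. Then $n=|X|\ge\ell^{\nu-2}$. Given $E\subset X$, Lagrange interpolation in the last $\nu-1$ variables gives a polynomial of total degree at most $\ell-1$ that is $0$ on $E$ and $1$ on $X\setminus E$. Use the first variable to homogenize it to a form $\Phi$ of degree $\ell-1$.

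The sum $\sum_{\lambda\in\mathbb F_\ell}\lambda^j$ is $0$ for $0\le j<\ell-1$ and is $-1$ for $j=\ell-1$. Hence
$$\sum_{\lambda\in\mathbb F_\ell}\Phi(z+\lambda\tau)=-\Phi(\tau)\qquad(z,\tau\in\mathbb F_\ell^\nu).\tag{3}$$

**Step 2: placing the code on the torus.** Let $\pi(x)\in\mathbb F_\ell^\nu$ list the first $b$ base-$B$ digits of each coordinate of $x$, reduced modulo $\ell$. The leading digit of $x_1$ comes first. For $z\in\mathbb F_\ell^\nu$, let $\iota(z)$ be the point whose corresponding digits are the entries of $z$, taken in $\{0,\dots,\ell-1\}$, and whose later digits vanish.

Call $x$ *good* if all these $\nu$ digits are at most $B-\ell$. The other points have measure at most $\nu\ell/B=1/100$. For good $x$ there are no carries, so $\pi(x+\iota(z))=\pi(x)+z$.

Apply Lemma 6 to $\Phi(\pi(x))/\ell$, using integer representatives, and multiply the resulting functions by $\ell$. We obtain $\tilde y$ and an integer-valued $y\equiv\Phi\circ\pi\pmod\ell$ with $|y|\le\ell$. For $\tau\in X$, put
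$$Y_\tau(x)=\sum_\lambda y(x+\iota(\lambda\tau))\in[-\ell^2,\ell^2].$$
By (3), at every good point $\ell$ divides $Y_\tau(x)$ if and only if $\tau\in E$.

**Step 3: a kink with a wide spectrum.** Let $\beta(x)=\lfloor\rho^2-|x|^2\rfloor_+$. The Bochner–Riesz formula and the asymptotics of Bessel functions (Stein and Weiss, 1971, Chapter IV) give, for a constant phase $\varphi_d$,
$$\hat\beta(k)=\frac1\pi\Big(\frac\rho{|k|}\Big)^{\frac d2+1}J_{\frac d2+1}(2\pi\rho|k|)=\frac{\rho^{(d+1)/2}}{\pi^2|k|^{(d+3)/2}}\Big(\cos(2\pi\rho|k|-\varphi_d)+O\big(\tfrac1{\rho|k|}\big)\Big).$$
Choose $\rho$ uniformly in $[1/(20B),1/(10B)]$. If $|k|\ge CB/\zeta$, the last bracket has modulus at least $\zeta$ with probability at least $1-C\zeta$. By our choice of $b$, there are at most $\zeta L^d$ smaller frequencies. We can therefore fix $\rho$ and a symmetric set $\Gamma\subset[-L,L]^d\setminus\{0\}$, omitting at most $C\zeta L^d$ frequencies of the box, such that
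$$|\hat\beta(k)|\ge\ell^{-C}M^{-(d+3)/2}\qquad(k\in\Gamma).\tag{4}$$
Neither choice depends on $E$.

Let $y^\circ$ be the part of $\tilde y$ with frequencies in $\Gamma$. Lemma 6 gives
$$\|y-y^\circ\|^2\le C\ell^2M/L+C\zeta L^d\ell^2M^{-d}\log M\le\ell^{-4}.$$
Define $Y_\tau^\circ$ like $Y_\tau$, with $y^\circ$ in place of $y$. Then $\|Y_\tau-Y_\tau^\circ\|\le1/\ell$.

**Step 4: the inputs.** Fix a smooth $\chi\ge0$ that equals one on the unit ball and vanishes outside the ball of radius two. With $\eta=\ell^{-s-2}$, put
$$f(x)=\chi(x/\rho)(\rho^2-|x|^2),\qquad a_\tau(x)=\eta\sum_\lambda f(x+\iota(\lambda\tau)).$$
Then $\|a_\tau\|_{(s)}\le C\eta\ell B^s\le1/2$. Since $\tau_1=1$, the first coordinate of $\iota(\lambda\tau)$ lies in $[\lambda/B,(\lambda+\frac12)/B]$. As $4\rho<1/(2B)$, the bumps have disjoint supports. Thus
$$\sigma(a_\tau)=\eta\sum_\lambda\beta(\cdot+\iota(\lambda\tau)).$$

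**Step 5: the network.** The first layer computes $\sigma(a_\tau)$. Let $T(k)=\hat y^\circ(k)/(\eta\hat\beta(k))$ on $\Gamma$, and $T(k)=0$ elsewhere. Then $T\sigma(a_\tau)=Y_\tau^\circ$. By (4) and Lemma 6,
$$\|T\|_p\le\ell^CM^{3/2+d/p}.$$
The mean of $\sigma(a_\tau)$ is independent of $\tau$ and is at least $\ell^{-C}$. So the zero mode supplies any constant of size $O(\ell^2)$ with a weight at most $\ell^C$. With $3(2\ell+1)$ channels, the second layer and the projection can therefore compute $\psi(Y_\tau^\circ)$, where
$$\psi(x)=\sum_{|j|\le\ell}\big[\sigma(x-j\ell+1)-2\sigma(x-j\ell)+\sigma(x-j\ell-1)\big].$$
Any further layers copy the nonnegative channels. The capacity is at most $A=\ell^CM^{3/2+d/p}$.

The function $\psi$ is 1-Lipschitz and takes values in $[0,1]$. On the integers in $[-\ell^2,\ell^2]$, it is the indicator of the multiples of $\ell$. Hence
$$\|\psi(Y_\tau^\circ)-1_{\tau\in E}\|\le1/\ell+1/10<1/5 .$$
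After dividing $Q$ by $A$, the shattering inequalities hold strictly with $\mu=1/(4A)$.

**Step 6: grids and parameters.** Only the central coefficient of each filter is used, so padding plays no role. As $N\to\infty$, the finitely many grid coefficients of $\sigma(a_\tau)$ that enter the second layer converge to their values on the torus. So do the means and norms of the outputs, and the Sobolev norms of the smooth inputs. There are finitely many pairs $(E,\tau)$, so admissibility and shattering hold for all large $N$.

We use $(2L+1)^d\le\ell^{\nu+7d+2}$ modes. By Bertrand's postulate, choose $\ell$ between $\frac12K^{1/(\nu+7d+2)}$ and $K^{1/(\nu+7d+2)}$. Then $M^d\le K$ and $n\le K$. If $b$ is large in terms of $\varepsilon$, then $n\ge K^{1-\varepsilon}$ and $4\ell^C\le K^\varepsilon$ for all large $K$. ∎

Boundary layers are rougher than kinks, but the input cannot move them. In the next construction it switches them on and off.

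**Lemma 7′ (Three layers with zero padding).** *Consider the zero-padded case with $D\ge3$. Let $b$ be a large integer, $k_{max}=L=b^42^b$, and $N>2L$. Then $2^{db}-1$ trigonometric polynomials of degree at most $b$ are shattered by networks of width $O(b)$, with margin at least*
$$b^{-C}\,\frac LN\,2^{-b(1/2+1/p+d/p)} .$$

*Proof.* Put $\nu=db$ and $\eta=\frac12(1+b)^{-s}$. For nonzero $\xi\in\{0,1\}^{d\times b}$, define
$$a_\xi(x)=\eta\Big(1+\frac1{2\nu}\sum_{j=1}^d\sum_{r=1}^b\xi_{jr}\sin(2\pi rx_j)\Big),\qquad k^\xi_j=\sum_{r=1}^b\xi_{jr}2^{r-1}.$$
These inputs are admissible, and $\eta/2\le a_\xi\le3\eta/2$. The network will convert $a_\xi$ into a wave of frequency $k^\xi$.

**First layer.** Let $F_j=\{x_j=0\}$ and $\partial_j=S_0-S_{-e_j}$. Because of zero padding, $\partial_ja_\xi=a_\xi$ on $F_j$. Elsewhere, $|\partial_ja_\xi|\le\pi\eta b/N\le\eta/4$.

Let $G_{jr}$ be the multiplier equal to $-9/4$ at $0$, to $\pm4\nu i$ at $\pm re_j$, and to zero elsewhere. Then $G_{jr}a_\xi=\eta(-9/4+2\xi_{jr}\cos(2\pi rx_j))\le-\eta/4$. Checking the two values of $\xi_{jr}$ on $F_j$ gives
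$$v_{jr}:=\sigma(\partial_ja_\xi+G_{jr}a_\xi)=\xi_{jr}1_{F_j}(a_\xi-\eta/4).$$
The mean of $a_\xi$ over $F_j$ is $\eta$. Consequently,
$$\hat v_{jr}(ne_j)=\frac{3\eta}{4N}\,\xi_{jr}\qquad(|n|\le L).\tag{5}$$
One more channel computes the constant $\hat a_\xi(0)=\eta$. This layer has norm at most $b^C$.

**Second layer.** Let $M=b2^b$. Apply Lemma 6 in dimension one to $2^{r-1}\lfloor Mx\rfloor/M$, obtaining $y_r$ and $\tilde y_r$ with $\|y_r-\tilde y_r\|\le Cb^{-3/2}$. Define a multiplier supported on the $j$th axis by $T_{jr}(ne_j)=\frac{4N}{3\eta}\hat{\tilde y}_r(n)$. By (5),
$$\tilde Y:=\sum_{j,r}T_{jr}v_{jr}=\sum_{j,r}\xi_{jr}\tilde y_r(x_j),\qquad\|T_{jr}\|_p\le b^C\,\frac NL\,2^{b(1/2+1/p)}.$$
Replacing each $\tilde y_r$ by $y_r$ changes $\tilde Y$ by at most $Cb^{-1/2}$ in norm. The result is congruent modulo one to $\sum_jk_j^\xi\lfloor Mx_j\rfloor/M$, which is within $d/b$ of $k^\xi\cdot x$.

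We have $|\tilde Y|\le\nu$. Let $\psi$ be a piecewise linear interpolant of $\cos(2\pi\,\cdot)$ on $[-\nu,\nu]$, with a fixed mesh and error at most $1/40$. It is a combination of $O(\nu)$ shifted ReLUs with bounded coefficients and shifts $O(\nu)$. The constant channel supplies the shifts. Thus $\psi(\tilde Y)$ is a combination of second-layer channels, and for large $b$,
$$\|\psi(\tilde Y)-\cos(2\pi k^\xi\cdot x)\|\le1/20 .$$

**Third layer.** The frequencies $\pm k^\xi$ are distinct and are all retained. Given $E$, let $\Pi_E$ be the projection onto $\{\pm k^\xi:\xi\in E\}$. Then $\|\Pi_E\|_p\le2\cdot2^{db/p}$. The network outputs $\sigma(\Pi_E\psi(\tilde Y))$, and any further layers copy it.

If $\xi\notin E$, the output has norm at most $1/20$. If $\xi\in E$, it is within $1/20$ of $\sigma(\cos(2\pi k^\xi\cdot x))$, whose mean is $\frac12\operatorname{mean}|\cos|\ge\frac12\operatorname{mean}\cos^2=\frac14$. The capacity is at most $A=b^C(N/L)2^{b(1/2+1/p+d/p)}$. Dividing $Q$ by $A$ gives margin $1/(20A)$. ∎

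**Theorem 2 (Exact exponent).** *Let $q\le p^*$, and let $\theta$ be as in Definition 6. For every $\varepsilon>0$ there is $C$ such that, for all $m,K\ge1$,*
$$\frac{\min(K,m)^{\lfloor1/2-\theta\rfloor_+-\varepsilon}}{C\sqrt m}\le\mathfrak G(m,K)\le2\mathfrak R(m,K)\le\frac{C\min(K,m)^{\lfloor1/2-\theta\rfloor_++\varepsilon}}{\sqrt m}.$$

*Proof.* The upper bound is Theorem 1. Put $\bar K=\min(K,m)$. The input $a\equiv1$ is shattered with margin $1/2$ by the zero network and a one-channel network that copies it. Lemma 5 then settles the cases in which $\theta\ge1/2$ or $\bar K$ is bounded.

In the remaining cases, by Lemma 5 and after decreasing $\varepsilon$, it suffices to shatter $n\in[\bar K^{1-\varepsilon},\bar K]$ inputs with margin at least $\bar K^{-\theta-\varepsilon}$, using at most $\bar K$ modes.

- For $D=1$, take the largest $L$ with $(2L+1)^d\le\bar K$. Use the $n=L^d$ inputs $(1+L)^{-s}\cos(2\pi k\cdot x)$, $k\in\{1,\dots,L\}^d$. The networks $(2n)^{-1/p}\sigma(\Pi_Ea)$, where $\Pi_E$ projects onto $\pm E$, give margin $\frac18(2n)^{-1/p}(1+L)^{-s}$.
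- For $D=2$, and for $D\ge3$ in the periodic case, apply Lemma 7 with $\bar K$ in place of $K$.
- For $D\ge3$ in the zero-padded case, apply Lemma 7′ with $N=2L+1$ and the largest $b$ for which $(2L+1)^d\le\bar K$. Then $\bar K/(\log\bar K)^C\le2^{db}\le\bar K$. ∎

**Corollary 1 (Generalization error bound).** *Let $q\le p^*$ and $\varepsilon>0$. With probability at least $1-\delta$, every $h\in\mathcal H_\gamma$ satisfies*
$$\mathcal L_{\mathcal D}(h)-\mathcal L_S(h)\le\frac{C(1+\gamma)^2}{\sqrt m}\Big(\min(K,m)^{\lfloor1/2-\theta\rfloor_++\varepsilon}+\sqrt{\log(1/\delta)}\Big).$$
*For $q>p^*$, the same holds with $\gamma H^{(D+1)(1/p^*-1/q)}$ in place of $\gamma$ on the right.*

*Proof.* The loss is at most $C(1+\gamma)^2$. Combine Theorem 1, symmetrization and McDiarmid's inequality. For $q>p^*$, use $\|x\|_{p^*}\le H^{1/p^*-1/q}\|x\|_q$ in the lifting and in each layer. ∎

**Corollary 2 (When modes cost a positive power).** *Let $q\le p^*$ and $s\ge\max(3/2,d/2)$. The exponent $\lfloor1/2-\theta\rfloor_+$ is zero at depth one. At depth two, and at all greater depths in the periodic case, it is positive exactly when $d\ge4$ and $p>2d/(d-3)$. At depth three or more in the zero-padded case, it is positive exactly when $d\ge2$ and $p>2(d+1)/(d-1)$.*

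*Proof.* Solve $\theta<1/2$ in Definition 6. ∎

## 4 Examples

The following values come from Theorem 2. They are not experimental measurements.

**Dependency on depth and padding.** Take $(p,q)=(\infty,1)$, $s\ge\max(3/2,d/2)$ and $K\ge m$. Table 1 gives the worst-case generalization error up to factors $m^{o(1)}$. Increasing $s$ improves none of the entries.

| | $D=1$ | $D=2$ | $D\ge3$, periodic | $D\ge3$, zero-padded |
|---|---|---|---|---|
| $d=1$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $d=2$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/4}$ |
| $d=3$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/6}$ |
| $d=4$ | $m^{-1/2}$ | $m^{-3/8}$ | $m^{-3/8}$ | $m^{-1/8}$ |

*Table 1: Rates for bounded multipliers and smooth inputs.*

**Dependency on $k_{max}$.** The exponent of $K$ is below $1/2$ at every depth, whereas the capacity of Kim and Kang has exponent $D/p^*$. In dimension one, the setting of their Burgers experiments, the exponent is zero for all $p$ and $D$. This does not contradict a correlation measured over a finite range of cutoffs. It shows that, for ReLU networks with fixed weight norms, such growth cannot continue as a power law.

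## 5 Conclusion

We determined how the number of modes enters the Rademacher complexity of group-norm-bounded ReLU FNOs on smooth data. One layer benefits from all the smoothness of the input. Two layers benefit from only $3/2$ derivatives. With zero padding, three layers benefit from only $1/2+1/p$, and further layers leave the exponent unchanged.

The bounds match up to a factor $\min(K,m)^{o(1)}$, and their constants may grow with the depth. The lower bounds concern the worst network in the class, and do not show that a training algorithm will find it. They also choose the resolution: Lemma 7 uses fine grids, while Lemma 7′ is sharp when $k_{max}$ is a fixed fraction of $N$. The joint dependence on $N$ and $k_{max}$ between these regimes remains open.
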